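# SELF-ADAPTIVE STEPSIZES IN SINGLE-PROJECTION METHODS FOR STOCHASTIC VARIATIONAL INEQUALITIES: AN OBSTRUCTION TO LINEAR CONVERGENCE, THE EXACT RATE, AND A REMEDY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-projection methods for stochastic variational inequalities often replace line search by a stepsize computed from difference quotients of the sampled operator. We ask whether this is compatible with linear convergence in mean square when the random Lipschitz modulus is unbounded. For the C-FISTA-inspired iteration of Ezeora, Nwawuru and Yao, and for Tseng's method, we find a general obstruction. Consider any rule that uses only past quotients and stays away from zero when they are bounded. It either diverges on a deterministic pseudomonotone problem in $\mathbb R^3$, or fails to converge linearly in mean square on a scalar linear equation. For the usual rule with summable increments and geometric batches, we determine the worst-case mean-square rate up to constants in the exponent. For increments $k^{-2}$ it is $\exp(-\Theta(\sqrt k))$. Finally, we remove the obstruction by storing one pair of points and measuring its quotient again on small fresh samples.

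**Keywords.** Stochastic variational inequality; Tseng's method; C-FISTA; Self-adaptive stepsize; Lower bound.

## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex, and let $F(x)=\mathbb E[f(x,\xi)]$. The stochastic variational inequality asks for $x^\star\in X$ such that
$$\langle F(x^\star),x-x^\star\rangle\ge0,\qquad\forall x\in X,\tag{1.1}$$
when only samples of $f$ are available. Its solution set is denoted by $X^*$.

When the Lipschitz constant of $F$ is known, growing minibatches permit a constant stepsize. Boţ et al. [3] obtained in this way a stochastic version of Tseng's single-projection method [2]. Zhang and Xu [4] proved a linear rate and oracle complexity $O(1/\varepsilon)$ for a constant-step extragradient method under strong pseudomonotonicity. When the constant is unknown, one can backtrack, as do Iusem et al. [5] and, for uniformly Lipschitz samples, Xiao, Shanbhag and Xie [6]. A cheaper alternative takes the next stepsize from the last observed difference quotient. Such rules come from the deterministic theory [7, 8] and have been carried over to (1.1) [1, 9]. Related estimates drive the auto-conditioned methods of stochastic optimization [10, 11]. The bounds in expectation in [11] use a deterministic upper bound on the sample smoothness.

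Ezeora, Nwawuru and Yao [1] combined such a rule with a momentum step inspired by C-FISTA. If $G_k$ is the average of $f$ over $N_k$ fresh samples, their iteration is
$$\begin{cases}s_k=(1-\eta)x_k+\eta z_k,\qquad y_k=\Pi_X(s_k-\lambda_kG_k(s_k)),\\ d_k=s_k-y_k-\lambda_k(G_k(s_k)-G_k(y_k)),\qquad x_{k+1}=s_k-\theta_kd_k,\\ z_{k+1}=\frac{\eta}{1+\eta}z_k+\frac1{1+\eta}s_k+\eta(x_{k+1}-s_k).\end{cases}\tag{1.2}$$
The case $\eta=0$, $\theta_k=1$ is Tseng's method. The stepsize is
$$\lambda_{k+1}=\min\{\lambda_k+\gamma_k,\ \mu/\ell_k\},\qquad \ell_k=\frac{\|G_k(s_k)-G_k(y_k)\|}{\|s_k-y_k\|},\tag{1.3}$$
with $\mu\in(0,1)$ and summable increments $\gamma_k\ge0$.

In [1], the Lipschitz modulus of $f(\cdot,\xi)$ has all moments but may be unbounded. Two results are stated there: almost sure convergence for pseudomonotone problems, and a linear mean-square rate for strongly pseudomonotone ones. The second, [1, Theorem 4.8], is formulated in terms of a number $\hat\lambda>0$ that almost surely bounds $\lambda_k$ from below for large $k$.

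### Motivation and contributions

One atypical batch can make the stepsize very small, and summable increments may never restore it. This suggests a question.

> *Can the increments, or the whole rule, be chosen so that (1.2) both converges on pseudomonotone problems and converges linearly in mean square on strongly pseudomonotone ones? If not, what is the true rate?*

We have not found this question in the literature. Our answers are as follows.

(a) **No quotient rule has both properties** (Definition 3.2 and Theorem 4.6). In particular, a deterministic $\hat\lambda$ as above need not exist, and the linear rate can then fail. No deterministic batch schedule restores the oracle complexity $O(1/\varepsilon)$ (Corollary 5.2).

(b) **The exact rate of (1.3)** with geometric batches is $\exp(-\Theta(\Psi_k))$ in the worst case, where $\Psi_k$ is an explicit function of the increments (Theorem 4.8). Their summability is necessary for convergence (Corollary 5.1).

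(c) **One stored pair of points gives both properties** (Theorem 4.10). The new method uses one projection per iteration, no line search, and a vanishing proportion of additional samples.

**Organization.** Section 2 collects standard tools, and Section 3 states the assumptions and the algorithms. Section 4 proves the three theorems. Section 5 applies them, and Section 6 concludes.

## 2. Preliminaries

We write $\Pi_X$ for the projection onto $X$ and $|Y|_p=(\mathbb E\|Y\|^p)^{1/p}$. The residual $r(x)=\|x-\Pi_X(x-F(x))\|$ vanishes exactly on $X^*$. For a map $H$, put
$$Q_H(u,v)=\frac{\|H(u)-H(v)\|}{\|u-v\|}\quad(u\ne v),\qquad Q_H(u,u)=0.$$
Thus $\ell_k=Q_{G_k}(s_k,y_k)$. In (1.3) we read $\mu/0=\infty$.

**Definition 2.1.** The map $F$ is *pseudomonotone on $X$* if, for $x,y\in X$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

**Lemma 2.2** (see [1, Lemma 2.4]). *For $x\in\mathbb R^n$ and $\lambda>0$,*
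$$\min\{1,\lambda\}\,r(x)\le\|x-\Pi_X(x-\lambda F(x))\|\le\max\{1,\lambda\}\,r(x).$$

**Lemma 2.3** (Marcinkiewicz–Zygmund inequality). *Let $Y_1,\dots,Y_N$ be i.i.d. centered random vectors and $p\ge2$. Then $|N^{-1}\sum_jY_j|_p\le C_p|Y_1|_p/\sqrt N$, where $C_p$ depends only on $p$.*

**Lemma 2.4** (Robbins–Siegmund [12]). *Suppose that nonnegative adapted sequences satisfy $\mathbb E[v_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)v_k-u_k+\beta_k$, with $\sum(\alpha_k+\beta_k)<\infty$ a.s. Then $v_k$ converges and $\sum u_k<\infty$ a.s.*

## 3. Assumptions and the Algorithms

**Assumption 3.1.**

(i) $X$ is closed and convex, $X^*\neq\emptyset$, and $F$ is pseudomonotone on $X$.

(ii) $f$ is measurable, and $\|f(x,\xi)-f(y,\xi)\|\le\mathcal L(\xi)\|x-y\|$ for all $x,y\in\mathbb R^n$, where $\mathcal L\ge1$.

(iii) $\mathcal L(\xi)$ and $\|f(0,\xi)\|$ have finite moments of some order $p>4$.

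(iv) The parameters are deterministic, with $0\le\eta\le(\sqrt5-1)/2$, $0<\underline\theta\le\theta_k\le1$ and $\sum_k1/N_k<\infty$.

These conditions are weaker than those of [1]. Put $L=\mathbb E\mathcal L(\xi)$, and let $\widehat L_k$ be the mean of $\mathcal L$ over batch $k$. Then $F$ is $L$-Lipschitz and $\ell_k\le\widehat L_k$. By (i), the inequality
$$\langle F(y),y-x^\star\rangle\ge\delta\|y-x^\star\|^2,\qquad y\in X,\ x^\star\in X^*,\tag{3.1}$$
holds with $\delta=0$. As in [1], the problem is called *strongly pseudomonotone* if it holds with $\delta>0$.

We write $T_k=\sum_{j<k}N_j$. The batches are *geometric with ratio $q>1$* if $N_k/q^k$ lies between two positive constants.

**Definition 3.2.** A *quotient rule* is a sequence of Borel maps $\Lambda_k:[0,\infty)^k\to(0,\infty)$, $k\ge0$, such that $\inf_k\Lambda_k(\ell_0,\dots,\ell_{k-1})>0$ for every bounded sequence $\{\ell_k\}$.

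Examples are (1.3) with arbitrary $\gamma_k\ge0$, its multiplicative version $\min\{(1+\gamma_k)\lambda_k,\mu/\ell_k\}$, and rules that use the largest quotient in a moving window.

---
**Algorithm 1** (single-projection method with a quotient rule)

1. Choose $x_0=z_0\in\mathbb R^n$.
2. For $k=0,1,\dots$, set $\lambda_k=\Lambda_k(\ell_0,\dots,\ell_{k-1})$, draw $N_k$ fresh samples, perform (1.2), and record $\ell_k$.
---

For given $\eta$ and $\{\theta_k\}$, call a quotient rule *safe* if $\{x_k\}$ is bounded for every starting point and every deterministic problem ($f=F$) satisfying Assumption 3.1. Any rule that converges under Assumption 3.1 is safe.

The second algorithm remembers *where* a large quotient occurred, and measures its value anew at each iteration.

---
**Algorithm 2** (single-projection method with a stored pair)

1. Choose $x_0=z_0$, $\lambda_0>0$, $\mu\in(0,1)$ and $\nu\in(1,1/\mu)$. Set $\pi_0=(x_0,x_0)$, and write $\widetilde Q_H=\max\{\mu/\lambda_0,Q_H\}$. For $k=0,1,\dots$, carry out Steps 2–5.
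2. Draw $N_k$ fresh samples and perform (1.2).
3. Draw $k+1$ further fresh samples, and let $H_k$ be the average of $f$ over them.
4. If $\widetilde Q_{H_k}(s_k,y_k)>\nu\,\widetilde Q_{H_k}(\pi_k)$, set $\pi_{k+1}=(s_k,y_k)$. Otherwise set $\pi_{k+1}=\pi_k$.
5. Set $\lambda_{k+1}=\mu/\widetilde Q_{H_k}(\pi_{k+1})$.
---

**Remark 3.3.** Up to iteration $k$, Steps 3–5 use $O(k^2)$ evaluations of $f$. This is $o(T_k)$, because the Cauchy–Schwarz inequality gives $\lfloor k/2\rfloor^2\le T_k\sum_{j\ge k/2}1/N_j$. Separate samples for estimating smoothness also appear in [11]. The new ingredient is the stored pair.

## 4. Convergence Analysis

Assumption 3.1 holds throughout this section. Let $\mathcal F_k$ be generated by all samples drawn before iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The letters $c,C$ denote positive deterministic constants, independent of $k$, that may change from line to line. In inequalities for a single iteration, they depend neither on the batch sizes nor on $x_0$.

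### 4.1. Basic estimates

Fix $x^\star\in X^*$. We use the Lyapunov function of [1],
$$V_k=V_k(x^\star)=\|x_k-x^\star\|^2+a\|z_k-x^\star\|^2,\qquad a=\frac{\eta(1+\eta)}{1-\eta}.$$
As observed there, the last line of (1.2) is a convex combination:
$$z_{k+1}=\frac\eta{1+\eta}z_k+\frac{1-\eta-\eta^2}{1+\eta}s_k+\eta x_{k+1}.\tag{4.1}$$

**Lemma 4.1.** *With $h=1-\eta+\eta^2$ and $\beta=\eta(1-\eta)/(1+\eta)$,*
$$s_{k+1}=s_k-h\theta_kd_k+\tfrac{\eta^2}{1+\eta}(z_k-s_k),\qquad z_{k+1}-s_{k+1}=\beta(z_k-s_k)+(1-\eta)^2\theta_kd_k.\tag{4.2}$$
*Moreover,*
$$V_{k+1}\le V_k-\eta\|x_k-z_k\|^2+(1+a\eta)\big(\|x_{k+1}-x^\star\|^2-\|s_k-x^\star\|^2\big),\tag{4.3}$$
$$\|s_k-x^\star\|^2\le V_k\le C\big(\|s_k-x^\star\|^2+\eta\|x_k-z_k\|^2\big).\tag{4.4}$$

*Proof.* To get (4.2), substitute $x_{k+1}=s_k-\theta_kd_k$ and $z_{k+1}=s_k+\frac\eta{1+\eta}(z_k-s_k)-\eta\theta_kd_k$ into the definition of $s_{k+1}$. Next, convexity and (4.1) give
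$$V_{k+1}\le(1+a\eta)\big(\|x_{k+1}-x^\star\|^2-\|s_k-x^\star\|^2\big)+\frac{\|s_k-x^\star\|^2+\eta^2\|z_k-x^\star\|^2}{1-\eta}.$$
The last fraction equals $V_k-\eta\|x_k-z_k\|^2$, because
$$\|s_k-x^\star\|^2=(1-\eta)\|x_k-x^\star\|^2+\eta\|z_k-x^\star\|^2-\eta(1-\eta)\|x_k-z_k\|^2.$$
This identity also gives the first inequality in (4.4). The second follows from $x_k-s_k=\eta(x_k-z_k)$, $z_k-s_k=(1-\eta)(z_k-x_k)$ and $a(1-\eta)^2\le\eta$. ∎

For the rest of this subsection, $\lambda_k$ is any $\mathcal F_k$-measurable stepsize in $(0,\bar\lambda]$, with $\bar\lambda$ deterministic. Put
$$\epsilon_k=G_k-F,\qquad e_k=\|\epsilon_k(s_k)\|+\|\epsilon_k(y_k)\|,\qquad\bar y_k=\Pi_X(s_k-\lambda_kF(s_k)).$$
Since $\Pi_X$ is nonexpansive and $x^\star=\Pi_X(x^\star-\lambda_kF(x^\star))$, we have
$$\|y_k-\bar y_k\|\le\bar\lambda\|\epsilon_k(s_k)\|,\qquad\|\bar y_k-x^\star\|\le C\sqrt{V_k},\qquad\|d_k\|\le C(\|s_k-y_k\|+e_k).\tag{4.5}$$
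By (4.3)–(4.5), we may fix a constant $A\ge2$ such that
$$V_{k+1}\le\tfrac A2(V_k+e_k^2).\tag{4.6}$$

The second bound below is of the type stated in [1, Lemma 4.3]. We prove it by the replace-one argument of algorithmic stability [13].

**Lemma 4.2.** *We have*
$$\big(\mathbb E_ke_k^{p/2}\big)^{4/p}\le\frac{C(1+V_k)}{N_k},\qquad\big|\mathbb E_k\langle\epsilon_k(y_k),y_k-x^\star\rangle\big|\le\frac{C(1+V_k)}{N_k}.$$

*Proof.* Condition on $\mathcal F_k$ and omit the index $k$. By Lemma 2.3, both $|\epsilon(s)|_p$ and $|\epsilon(\bar y)|_p$ are at most $C\sqrt{(1+V)/N}$. Also
$$\|\epsilon(y)\|\le\|\epsilon(\bar y)\|+\bar\lambda(\widehat L+L)\|\epsilon(s)\|.$$
The Cauchy–Schwarz inequality now gives the first bound.

Let $y'$ be obtained from $y$ by replacing the first sample $\xi_1$ with an independent copy $\xi_1'$. Then $y'$ is independent of $\xi_1$ and has the law of $y$, so $\mathbb Ef(y',\xi_1)=\mathbb EF(y)$. By symmetry, $\mathbb EG(y)=\mathbb Ef(y,\xi_1)$. Therefore
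$$\|\mathbb E\epsilon(y)\|\le\mathbb E\big[\mathcal L(\xi_1)\|y-y'\|\big]\le\frac{\bar\lambda}N\mathbb E\big[\mathcal L(\xi_1)\|f(s,\xi_1)-f(s,\xi_1')\|\big]\le\frac{C\sqrt{1+V}}N.$$
The second bound follows on writing $y-x^\star=(y-\bar y)+(\bar y-x^\star)$, since $|\langle\epsilon(y),y-\bar y\rangle|\le\bar\lambda e^2$. ∎

Fix $\bar\mu\in(0,1)$. Call step $k$ *short* if $\lambda_k\min\{\ell_k,Q_F(s_k,y_k)\}\le\bar\mu$. As in [10], we will count the steps at which the Lipschitz constant is underestimated. The next lemma shows that each costs at most the factor $A$.

**Lemma 4.3.** *Let $b_k\in[0,\bar\lambda]$ be $\mathcal F_k$-measurable, and let $I_k$ be a $\{0,1\}$-valued random variable. Suppose that on $\{I_k=0\}$ step $k$ is short and $\lambda_k\ge b_k$. Then*
$$\mathbb E_k[A^{-I_k}V_{k+1}]\le V_k-c\big(b_k^2r(s_k)^2+\delta b_kV_k\big)+\frac{C(1+V_k)}{N_k}.$$

*Proof.* Omit the index $k$. Put $D=b^2r(s)^2+\delta bV$ and $Z=2(1+a\eta)\theta\lambda\langle\epsilon(y),y-x^\star\rangle$. By Lemma 4.2, it suffices to prove
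$$A^{-I}V_{k+1}\le V-cD-Z+Ce^2.\tag{4.7}$$

Suppose that $I=0$. The projection inequality $\langle y-s+\lambda G(s),y-x^\star\rangle\le0$ gives Tseng's estimate [1, (4.11)]:
$$\|s-d-x^\star\|^2\le\|s-x^\star\|^2-\|s-y\|^2+\lambda^2\|G(s)-G(y)\|^2-2\lambda\langle G(y),y-x^\star\rangle.$$
On a short step, $\lambda\|G(s)-G(y)\|\le\bar\mu\|s-y\|+\bar\lambda e$. The square of this bound is at most $\frac{1+\bar\mu^2}2\|s-y\|^2+Ce^2$. Since $x_{k+1}=(1-\theta)s+\theta(s-d)$, convexity, (3.1) and (4.3) yield
$$V_{k+1}\le V-\eta\|x_k-z_k\|^2-c\big(\|s-y\|^2+\delta\lambda\|y-x^\star\|^2\big)-Z+Ce^2.$$
By Lemma 2.2 and (4.5), $\lambda^2r(s)^2\le C(\|s-y\|^2+e^2)$. By (4.4),
$$\delta\lambda V\le C\big(\|s-y\|^2+\delta\lambda\|y-x^\star\|^2+\eta\|x_k-z_k\|^2\big).$$
As $\lambda\ge b$, (4.7) follows.

Suppose that $I=1$. Since $r(s)\le(2+L)\sqrt V$, we may decrease $c$ so that $cD\le V/4$. By (4.5), $|Z|\le Ce(\sqrt V+e)\le V/4+Ce^2$. Now (4.7) follows from (4.6). ∎

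### 4.2. An obstruction for all quotient rules

By a *test problem* we mean
$$X=\mathbb R,\qquad f(x,\xi)=\xi x,\qquad x_0=z_0=1,\tag{4.8}$$
where $\xi\ge1$ is unbounded and has a finite moment of some order $p>4$. Here $\mathcal L(\xi)=\xi$. Every sample operator is strongly monotone and vanishes at the solution $0$.

**Lemma 4.4.** *On a test problem, $\ell_k=\widehat L_k$ and $x_k\ge\exp\big(-\sum_{j<k}\min\{1,\lambda_j\ell_j\}\big)$.*

*Proof.* Suppose that $\min\{x_k,z_k\}>0$. Then $s_k>0$, so $y_k\ne s_k$ and $\ell_k=\widehat L_k$. With $t=\lambda_k\ell_k$,
$$x_{k+1}=\big(1-\theta_k+\theta_k(1-t+t^2)\big)s_k.$$
Now $1-t+t^2\ge\max\{e^{-t},3/4\}\ge e^{-\min\{1,t\}}$. By (4.1), $\min\{x_{k+1},z_{k+1}\}\ge e^{-\min\{1,t\}}\min\{x_k,z_k\}$. Induction completes the proof. ∎

The next lemma is the main construction. It shows that infinitely many overlong steps can cause divergence, however rare they are and whatever the other quotients are.

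**Lemma 4.5.** *Let $K=25/\underline\theta$. Let $\{\lambda_k\}$ and $\{\ell_k\}$ be real sequences with $\underline\lambda:=\inf_k\lambda_k>0$, with $1\le\ell_k\le M$, and with $\lambda_k\ell_k\ge K$ for infinitely many $k$. Let $X=\mathbb R^2\times\{0\}$. Then there exist a Lipschitz map $F:\mathbb R^3\to\mathbb R^3$ and a point $x_0=z_0$ such that:*

(i) *$F$ is pseudomonotone on $X$, and $X^*=\{0\}\times\mathbb R\times\{0\}$;*

(ii) *iteration (1.2) with $G_k=F$ and stepsizes $\lambda_k$ satisfies $Q_F(s_k,y_k)=\ell_k$ for all $k$, and $\operatorname{dist}(x_k,X^*)\to\infty$.*

*Proof.* We construct the trajectory first and then interpolate $F$.

*Step 1: scales.* Put $t_k=\lambda_k\ell_k$ and $\varepsilon=\min\{1/(2K),\underline\lambda/8\}\le1/50$. Let $k_1<k_2<\cdots$ be all the indices with $t_k\ge K$, and let $k_0=-1$. *Block $i$* consists of the indices $k_{i-1}<k\le k_i$. Define
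$$B_1=1,\qquad B_{i+1}=4\theta_{k_i}t_{k_i}B_i\ge100B_i.$$
For $k$ in block $i$, put
$$\sigma_k=\frac{\underline\theta B_i}{100}\,2^{-\min\{k-k_{i-1}-1,\ k_i-k\}},\qquad g_k=\begin{cases}\sigma_k/\theta_k,&k<k_i,\\-4t_kB_i=-B_{i+1}/\theta_k,&k=k_i.\end{cases}$$
Let $v_k=\varepsilon\sigma_k$ if $k-k_{i-1}-1\le k_i-k$, and $v_k=-\varepsilon\sigma_k$ otherwise. The $\sigma_k$ in block $i$ have sum at most $B_i/25$. For all $k$,
$$\sigma_k\le2\sigma_{k+1},\qquad\sigma_k\le\theta_k|g_k|,\qquad\sigma_{k+1}\le2\theta_k|g_k|.\tag{4.9}$$
If $j\ne k$ lie in the same block, then $v_j$ and $v_k$ have opposite signs or differ by a factor of at least $2$. Hence
$$|v_j-v_k|\ge\tfrac\varepsilon2\max\{\sigma_j,\sigma_k\}.\tag{4.10}$$

*Step 2: the points $s_k$.* With $m_k=\frac{\eta^2}{1+\eta}(z_k-s_k)$ and $\chi=\eta(1-\eta)\beta$, the recursion (4.2) becomes
$$s_{k+1}=s_k-h\theta_kd_k+m_k,\qquad m_{k+1}=\beta m_k+\chi\theta_kd_k,\qquad m_0=0.\tag{4.11}$$
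Here $3/4\le h\le1$. Also $\beta\le1/5$, since $5\eta^2-4\eta+1>0$, and so $\chi\le1/20$.

Run (4.11) from $s_0=(1,0,v_0)$ with inputs $d_k=(g_k,0,g_k')$, where $g_k'$ is chosen so that the third coordinate of $s_{k+1}$ is $v_{k+1}$. Write $s_k=(\alpha_k,0,v_k)$. If $m_k'$ is the third coordinate of $m_k$, then
$$h\theta_kg_k'=v_k-v_{k+1}+m_k',\qquad m_{k+1}'=\Big(\beta+\frac\chi h\Big)m_k'+\frac\chi h(v_k-v_{k+1}).$$
By induction, $|m_k'|\le\varepsilon\sigma_k$, because $\frac4{15}\sigma_k+\frac1{15}(\sigma_k+\sigma_{k+1})\le\sigma_{k+1}$. Thus (4.9) gives
$$|v_k|\le\varepsilon|g_k|,\qquad|g_k'|\le6\varepsilon|g_k|.\tag{4.12}$$

Solving (4.11), we find $s_k=s_0-\sum_{j<k}w_{k-j}\theta_jd_j$, where $w_l=h-\chi\sum_{j=0}^{l-2}\beta^j\in[\frac{11}{16},1]$. Since $\sum_{l\le i}B_l\le\frac{100}{99}B_i$, for $k$ in block $i$ we obtain
$$\tfrac35B_i\le\big(\tfrac{11}{16}-\tfrac4{99}\big)B_i\le\alpha_k\le2B_i.\tag{4.13}$$

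*Step 3: the points $y_k$.* For a number $u_k$ to be chosen, set
$$y_k=(\alpha_k-u_k,\ v_k,\ 0),\qquad F(s_k)=\frac{(u_k,\,-v_k,\,v_k-g_k')}{\lambda_k},\qquad F(y_k)=\frac{(g_k,0,0)}{\lambda_k}.$$
Then $y_k=\Pi_X(s_k-\lambda_kF(s_k))$ and $d_k=s_k-y_k-\lambda_k(F(s_k)-F(y_k))$. The condition $Q_F(s_k,y_k)=\ell_k$ means that $u_k$ is a zero of
$$\varphi(u)=t_k^2(u^2+2v_k^2)-(u-g_k)^2-\big[v_k^2+(v_k-g_k')^2\big].$$
By (4.12), the bracket is at most $50\varepsilon^2g_k^2$. Let $k$ lie in block $i$.

If $k<k_i$, then $\underline\lambda\le t_k<K$, so
$$\varphi(0)\le(2K^2\varepsilon^2-1)g_k^2<0<(\underline\lambda^2-50\varepsilon^2)g_k^2\le\varphi(g_k).$$
Choose a zero $u_k\in(0,g_k)$. Since $g_k\le B_i/100$, the first coordinate of $y_k$ lies in $[B_i/2,2B_i]$.

If $k=k_i$, then $t_k\ge25$, so
$$\varphi(3B_i)\le(10-16)t_k^2B_i^2<0<(25-4.2^2-800\varepsilon^2)t_k^2B_i^2\le\varphi(5B_i).$$
Choose a zero $u_k\in(3B_i,5B_i)$. The first coordinate of $y_k$ then lies in $[-5B_i,-B_i]$.

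In both cases, $g_k$ has the sign of the first coordinate of $y_k$, and $\|s_k-y_k\|\le C\sigma_k$. Comparing first coordinates of $F(y_k)$ and $F(s_k)$ gives $\|F(y_k)\|\le(\underline\lambda^{-1}+M)\|s_k-y_k\|$. Consequently,
$$\|F(s_k)\|+\|F(y_k)\|\le C\sigma_k.\tag{4.14}$$

*Step 4: interpolation.* Let $\mathcal P$ be the set of all $s_k$ and $y_k$. Around $P\in\{s_k,y_k\}$, take the closed ball of radius $R_P=\varepsilon\sigma_k/5$. These balls are pairwise disjoint. Within a block, this follows from (4.10) and from $\|s_j-y_k\|\ge\varepsilon\max\{\sigma_j,\sigma_k\}$. For different blocks, it holds because the first coordinates in block $i$ have absolute value in $[B_i/2,5B_i]$. This last fact also shows that $\mathcal P$ is closed and that no ball meets the plane $x^{(1)}=0$, where $x^{(1)}$ denotes the first coordinate. The balls around the points $s_k$ do not meet $X$.

Extend the prescribed values by
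$$F(x)=\sum_{P\in\mathcal P}\Big(1-\frac{\|x-P\|}{R_P}\Big)_+F(P)+\Big(\operatorname{sgn}(x^{(1)})\min\{|x^{(1)}|,\operatorname{dist}(x,\mathcal P)\},\ 0,\ 0\Big).$$
The terms of the sum have disjoint supports and, by (4.14), a common Lipschitz constant. The last term is $1$-Lipschitz and vanishes on $\mathcal P$. Hence $F$ is Lipschitz and takes the prescribed values.

On $X$ we have $F(x)=(\psi(x),0,0)$ with $\operatorname{sgn}\psi(x)=\operatorname{sgn}x^{(1)}$. Since $x^{(1)}(y^{(1)}-x^{(1)})\ge0$ implies $y^{(1)}(y^{(1)}-x^{(1)})\ge0$, assertion (i) follows. By induction and Lemma 4.1, iteration (1.2) started at $s_0$ produces exactly the points constructed above. For $k$ in block $i$, the first coordinate of $x_{k+1}$ is $\alpha_k-\theta_kg_k\ge B_i/2$. This proves (ii). ∎

We now show that a rule which always recovers from a large quotient can be led into infinitely many overlong steps. The diagonal argument is in the spirit of Gold's work on identification in the limit [14].

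**Theorem 4.6.** *Run Algorithm 1 with any safe quotient rule on any test problem. Then*
$$\mathbb P\Big(\limsup_{k\to\infty}\lambda_k\le b\Big)>0\qquad\text{for every }b>0,\tag{4.15}$$
*and*
$$\rho^{-k}\,\mathbb E|x_k|^2\to\infty\qquad\text{for every }\rho\in(0,1).\tag{4.16}$$

*Proof.* By Lemma 4.4, the $\ell_k$ are independent batch means of $\xi$. Suppose that (4.15) fails for some $b>0$.

Call a string $w\in[1,\infty)^k$ *recovering* if the rule, applied to $w$ followed by the random values $\ell_k,\ell_{k+1},\dots$, gives $\limsup_j\lambda_j>b$ almost surely. The empty string is recovering. By Fubini's theorem, if $w$ is recovering, then almost surely all its extensions $(w,\ell_k,\dots,\ell_{j-1})$ are recovering.

Since $\xi$ is unbounded, we can choose $M\ge2L$ with $\mathbb P(K/b\le\xi\le M)>0$. The inequalities of Markov and Chebyshev give
$$\mathbb P(\ell_j>2L)\le\min\{1/2,\ C/N_j\}.\tag{4.17}$$
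By independence, with positive probability $\ell_j\le M$ for all $j\ge k$. Hence every recovering string can be extended, by entries in $[1,M]$, to a recovering string $w'$ of some length $j$ with $\Lambda_j(w')>b$. Since $\mathbb P(K/b\le\ell_j\le M)>0$, we can then append an entry from $[K/b,M]$ and keep the string recovering.

Repeating these two operations produces a deterministic sequence $\{\ell_j\}\subset[1,M]$ whose stepsizes satisfy $\lambda_j\ell_j\ge K$ infinitely often. By Definition 3.2, $\inf_j\lambda_j>0$. Lemma 4.5 supplies a deterministic problem on which Algorithm 1 observes exactly this sequence and diverges. This contradicts safety and proves (4.15).

By (4.17) and the Borel–Cantelli lemma, almost surely $\ell_k\le2L$ for all large $k$. Lemma 4.4 therefore gives $e^{5bLk}x_k^2\to\infty$ almost surely on the event in (4.15). By Fatou's lemma, $e^{5bLk}\mathbb Ex_k^2\to\infty$. As $b>0$ is arbitrary, (4.16) follows. ∎

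### 4.3. The exact rate for summable increments

We now consider rule (1.3) with $\bar\lambda:=\lambda_0+\sum_k\gamma_k<\infty$.

**Lemma 4.7.** *There is an adapted sequence $W_k$ with $cV_k\le W_k\le V_k$ and*
$$\mathbb E_kW_{k+1}\le(1-c\delta\lambda_k)W_k+C(1+W_k)/N_k.\tag{4.18}$$
*Consequently, $\mathbb E_j[1+W_k]\le C(1+W_j)$ for $j\le k$, and $\sup_k\mathbb EV_k<\infty$.*

*Proof.* Take $\bar\mu\in(\mu,1)$, and let $I_k=1$ exactly when step $k$ is not short. At such a step, $\lambda_k>\bar\mu/L$ and $\lambda_{k+1}<(\mu/\bar\mu)\lambda_k$. The stepsize thus drops by more than $(\bar\mu-\mu)/L$. All drops together amount to at most $\bar\lambda$, so $\sum_kI_k\le\bar\lambda L/(\bar\mu-\mu)$.

Put $W_k=A^{-\sum_{j<k}I_j}V_k$, and apply Lemma 4.3 with $b_k=\lambda_k$. This gives (4.18). The remaining claims follow from $\prod_k(1+C/N_k)<\infty$. ∎

Define
$$S(j,k)=\sum_{j<m<k}\ \sum_{j<i<m}\gamma_i,\qquad\Phi_k=\min_{0\le j<k}\{j+S(j,k)\},\qquad\Psi_k=\log k+\Phi_k.$$
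Here $j$ measures how improbable a large quotient is in batch $j$, while $S(j,k)$ measures the progress possible after it.

**Theorem 4.8.** *Run Algorithm 1 with rule (1.3), summable increments and geometric batches.*

(i) *On every strongly pseudomonotone problem, $\mathbb E\|x_k-x^\star\|^2\le Ce^{-c\Psi_k}$.*

(ii) *For every $p>4$, there is a test problem with finite $p$-th moment on which $\mathbb E|x_k|^2\ge e^{-C\Psi_k}$ for all $k\ge2$.*

(iii) *For every sequence $\omega_k\to\infty$, there is a test problem with all moments finite on which $\mathbb E|x_k|^2\ge e^{-\omega_k\Psi_k}$ for all large $k$.*

*Proof.* (i) Fix $k$ and thresholds $M_j\in[2L,\infty]$ for $j<k$. Let $\tau$ be the first $j<k$ with $\widehat L_j>M_j$, and let $\tau=k$ if there is none. Suppose that deterministic numbers $b_m\in[0,\bar\lambda]$ satisfy $\lambda_m\ge b_m$ on $\{\tau\ge m\}$ for $m<k$.

This event belongs to $\mathcal F_m$. By Lemma 4.7, the numbers $w_m=\mathbb E[W_m\mathbf 1_{\tau\ge m}]$ satisfy
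$$w_{m+1}\le e^{-cb_m}w_m+Cq^{-m}.$$
Decrease $c$ so that $e^{c\bar\lambda}<q$. Iterating then gives $w_k\le C\exp(-c\sum_{m<k}b_m)$.

By (4.6) and Lemma 4.2, $\mathbb E_j(1+V_{j+1})^{p/4}\le C(1+V_j)^{p/4}$. For $j<k$, Lemma 4.7 and the conditional Hölder inequality give
$$\mathbb E[W_k\mathbf 1_{\tau=j}]\le C\,\mathbb E\big[(1+V_{j+1})\mathbf 1_{\widehat L_j>M_j}\big]\le C\,\mathbb P(\widehat L_j>M_j)^{1-4/p}.$$
Using Chebyshev's inequality, we conclude that
$$\mathbb EV_k\le C\exp\Big(-c\sum_{m<k}b_m\Big)+C\sum_{j<k}(N_jM_j^2)^{-(1-4/p)},\tag{4.19}$$
with constants independent of the thresholds.

We apply (4.19) twice. First take $M_j=2L\sqrt k$ and $b_m=\min\{\lambda_0,\mu/(2L\sqrt k)\}$. This gives $\mathbb EV_k\le Ck^{-(1-4/p)}$.

Next let $J=\lfloor\Phi_k/2\rfloor$, which is less than $k$ because $\Phi_k\le k-1$. Take $M_j=\infty$ for $j\le J$ and $M_j=2L$ for $j>J$. Induction in (1.3) shows that we may use
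$$b_m=\min\Big\{\frac\mu{2L},\sum_{J<i<m}\gamma_i\Big\}\ge c\sum_{J<i<m}\gamma_i.$$
Then $\sum_{m<k}b_m\ge cS(J,k)\ge c\Phi_k/2$, and the last sum in (4.19) is at most $Cq^{-(1-4/p)J}$. Hence $\mathbb EV_k\le Ce^{-c\Phi_k}$. The geometric mean of the two bounds proves (i).

(ii) Let $j$ attain the minimum defining $\Phi_k$. If the first sample of batch $j$ is at least $kN_j$, then $\ell_j\ge k$, and so
$$\lambda_m\le\frac1k+\sum_{j<i<m}\gamma_i\qquad(m>j).$$
The quotients $\ell_m$ with $m>j$ are independent of this event and have mean $L\ge1$. Lemma 4.4 and Jensen's inequality give
$$\mathbb Ex_k^2\ge\mathbb P(\xi\ge kN_j)\,e^{-2(j+1)-2L(1+S(j,k))}\ge\mathbb P(\xi\ge kN_j)\,e^{-2L(2+\Phi_k)}.\tag{4.20}$$
Since $j\le\Phi_k$, we have $\log(kN_j)\le C\Psi_k$ for $k\ge2$. The law $\mathbb P(\xi\ge u)=u^{-p-1}$, $u\ge1$, now proves (ii).

(iii) Choose a continuous nondecreasing $g:[0,\infty)\to[1,\infty)$ that tends to infinity so slowly that $g(k^2)=o(\omega_k)$. Let $\mathbb P(\xi\ge e^u)=e^{-ug(u)}$ for $u\ge0$. All moments of $\xi$ are finite. For large $k$ we have $\log(kN_j)\le C\Psi_k\le k^2$. Hence (4.20) gives $\mathbb Ex_k^2\ge e^{-Cg(k^2)\Psi_k}\ge e^{-\omega_k\Psi_k}$. ∎

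### 4.4. Convergence of the stored-pair method

In Algorithm 2 we have $\lambda_k\le\lambda_0$, so Section 4.1 applies with $\bar\lambda=\lambda_0$.

**Lemma 4.9.** *For Algorithm 2, there is an adapted sequence $P_k\in[0,C]$, almost surely eventually constant, such that $W_k=A^{P_k}V_k$ satisfies*
$$\mathbb E_kW_{k+1}\le\Big(1-c\delta+\frac C{(k+1)^2}+\frac C{N_k}\Big)W_k-c\,r(s_k)^2+\frac C{N_k}.\tag{4.21}$$

*Proof.* Choose $\kappa>1$ with $\kappa^2<\nu$ and $\bar\mu:=\mu\nu\kappa^3<1$. Put $\ell_-=\mu/\lambda_0$, $\ell_+=\max\{\ell_-,L\}$, and $R_k=\widetilde Q_F(\pi_k)\in[\ell_-,\ell_+]$.

Let $U_k=0$ if $\widetilde Q_{H_k}/\widetilde Q_F\in[1/\kappa,\kappa]$ at both pairs $\pi_k$ and $(s_k,y_k)$, and let $U_k=1$ otherwise. Put $U_{-1}=0$. If $U_k=1$, then $Q_{H_k-F}>(1-1/\kappa)\ell_-$ at one of the two pairs. Both pairs are measurable with respect to the $\sigma$-algebra $\mathcal G_k$ generated by $\mathcal F_k$ and the samples of Step 2. Lemma 2.3 with exponent $4$ and Markov's inequality give
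$$\mathbb P(U_k=1\mid\mathcal G_k)\le C(k+1)^{-2}.\tag{4.22}$$

Steps 4 and 5 have three consequences.

- If $U_{k-1}=0$, then $\mu/(\kappa R_k)\le\lambda_k\le\mu\kappa/R_k$.
- If $U_k=0$ and the pair is kept, then $Q_F(s_k,y_k)\le\nu\kappa^2R_k$.
- If $U_k=0$ and the pair is replaced, then $R_{k+1}\ge(\nu/\kappa^2)R_k$.

Let $b=\mu/(\kappa\ell_+)$. Set $I_k=0$ if step $k$ is short and $\lambda_k\ge b$, and $I_k=1$ otherwise. By the first two statements, $I_k=0$ whenever $U_{k-1}=U_k=0$ and the pair is kept. Define
$$P_k=\frac{\log(\ell_+/R_k)}{\log(\nu/\kappa^2)}+U_{k-1}\in[0,C].$$
On $\{U_k=0\}$, the equality $I_k=1$ forces $U_{k-1}=1$ or a replacement. The third statement therefore gives $P_{k+1}\le P_k-I_k$ on this event. Since $P_k$ is uniformly bounded, (4.22) yields
$$\mathbb E[A^{P_{k+1}}\mid\mathcal G_k]\le\big(1+C(k+1)^{-2}\big)A^{P_k-I_k}.$$
Multiply by $V_{k+1}$, which is $\mathcal G_k$-measurable, and apply Lemma 4.3 with $b_k=b$. This proves (4.21).

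By (4.22) and the Borel–Cantelli lemma, almost surely $U_k=0$ for all large $k$. From then on, each replacement lowers $P_k$ by at least $1$. Thus there are finitely many replacements, and $P_k$ is eventually constant. ∎

**Theorem 4.10.** *Under Assumption 3.1, Algorithm 2 has the following properties.*

(i) *The sequences $x_k,z_k,s_k,y_k$ converge almost surely to a common point of $X^*$.*

(ii) *$\sum_k\mathbb E\,r(s_k)^2<\infty$. In particular, $\min_{j<k}\mathbb E\,r(s_j)^2=O(1/k)$.*

(iii) *On a strongly pseudomonotone problem, $\mathbb E\|x_k-x^\star\|^2$ decays linearly for all geometric batches. Moreover, there is $\rho\in(0,1)$, independent of the batch sizes, such that $\mathbb E\|x_k-x^\star\|^2=O(1/T_k)$ whenever the ratio satisfies $q<1/\rho$.*

*Proof.* Taking expectations in (4.21) gives $\sup_k\mathbb EW_k<\infty$. Summing over $k$ then gives (ii).

By (ii) and Lemma 4.2, $r(s_k)\to0$ and $e_k\to0$ almost surely. Lemma 2.2 and (4.5) give $s_k-y_k\to0$ and $d_k\to0$. Since $\beta<1$, (4.2) gives $z_k-s_k\to0$, and hence $x_k-s_k\to0$.

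By Lemma 2.4, $W_k$ converges almost surely. So does $V_k(x^\star)$, because $P_k$ is eventually constant. The functions $x\mapsto V_k(x)^{1/2}$ have a common Lipschitz constant. Using a countable dense subset of $X^*$, we see that almost surely $V_k(x)$ converges for all $x\in X^*$. The bounded sequence $s_k$ has a cluster point $\bar x$, and $r(\bar x)=0$, so $\bar x\in X^*$. Along a subsequence $V_k(\bar x)\to0$, and therefore the whole sequence tends to zero. This proves (i).

If $\delta>0$, decrease $c$ in (4.21) so that $c\delta<1$, and put $\rho=1-c\delta/2$. For large $k$,
$$\mathbb EW_{k+1}\le\rho\,\mathbb EW_k+Cq^{-k}.$$
This gives linear decay. If $q\rho<1$, it gives $\mathbb EW_k=O(q^{-k})=O(1/T_k)$. ∎

## 5. Applications and Illustrations

We first show that the summability required in [1, 8] cannot be relaxed for (1.2).

**Corollary 5.1.** *Rule (1.3) is safe if and only if $\sum_k\gamma_k<\infty$.*

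*Proof.* Sufficiency follows from Lemma 4.7. If $\sum_k\gamma_k=\infty$, supply the rule with the quotient $1$ until the stepsize is at least $\mu$. Then supply $K/\mu$ once, and repeat. Lemma 4.5 applies to the resulting sequences. ∎

The obstruction also concerns the number of samples.

**Corollary 5.2.** *Fix a test problem. Consider also the strongly monotone problem on $X=\mathbb R^2\cong\mathbb C$ with $f(x,\xi)=e^{i\pi/4}x+\xi$, where $\xi$ is a standard Gaussian vector. For every safe quotient rule and every deterministic sequence of batch sizes,*
$$\sup_kT_k\,\mathbb E\|x_k-x^\star\|^2=\infty$$
*on at least one of these two problems. For Algorithm 2 with geometric batches of ratio close enough to $1$, the supremum is finite on both.*

*Proof.* On the Gaussian problem, $\ell_k=1$ almost surely. The stepsizes are therefore deterministic and bounded away from zero. Also
$$d_k=\lambda_k(1-\lambda_ke^{i\pi/4})G_k(s_k),\qquad|1-\lambda_ke^{i\pi/4}|^2\ge\tfrac12.$$
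The conditional variance of $x_{k+1}$ gives $\mathbb E\|x_{k+1}\|^2\ge c/N_k$.

If the supremum is finite on this problem, then $N_k\ge cT_{k+1}$. Hence $T_k$ grows at least geometrically and $\sum_k1/N_k<\infty$. By (4.16), the supremum is infinite on the test problem. The last assertion follows from Theorem 4.10(iii). ∎

**Example 5.3.** Let $\gamma_k$ be of order $k^{-\alpha}$, with $\alpha>1$, and let the batches be geometric. Taking $j=\lfloor k^{1/\alpha}\rfloor$ shows that $\Phi_k\le Ck^{1/\alpha}$. Conversely, if $j\le k^{1/\alpha}$, the indices $k^{1/\alpha}<i\le2k^{1/\alpha}$ contribute at least $ck^{1/\alpha}$ to $S(j,k)$ for large $k$. The worst-case mean-square error is therefore
$$\exp\big(-\Theta(k^{1/\alpha})\big).$$

The choice $\gamma_k=k^{-2}$, $N_k=\lfloor0.99^{1-k}\rfloor$ of [1, Table 1] has worst-case error $\exp(-\Theta(\sqrt k))$. Reaching mean-square error $\varepsilon$ then takes $\exp(\Theta(\log^2(1/\varepsilon)))$ samples, which exceeds every power of $1/\varepsilon$.

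If the increments vanish or decay geometrically, then $\Psi_k=\Theta(\log k)$. The worst-case error is then only polynomial in $k$, although the batches grow exponentially.

**Example 5.4.** Let $\xi=1+\zeta^2$, with $\zeta$ standard normal. Then (4.8) is the optimality condition for minimizing $\frac12\mathbb E(\zeta x)^2+\frac12x^2$, and all moments are finite. By Theorem 4.6 and Corollary 5.1, rule (1.3) with summable increments admits no deterministic $\hat\lambda$ as required in [1, Theorem 4.8]. The linear rate concluded there fails for this problem.

Unboundedness is essential here. If $\mathcal L\le M$, then $\lambda_k\ge\min\{\lambda_0,\mu/M\}$, and (4.18) gives a linear rate for geometric batches whenever $\delta>0$.

## 6. Conclusion

For iteration (1.2), convergence on all pseudomonotone problems prevents a quotient rule from always recovering after a large quotient. With an unbounded Lipschitz modulus, this rules out a general linear rate in mean square, and Theorem 4.8 measures the loss for the standard rule. Measuring a stored pair again distinguishes a steep region of the operator from an atypical batch, and restores both guarantees.

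The obstruction is proved for the update (1.2) with deterministic batch sizes. Its divergent example is pseudomonotone, and we do not know whether the same conclusion holds for rules required to converge only on monotone problems.
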